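# Linear Convergence of Stochastic AdaGrad-Norm from Any Initial Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex interpolation problems, Xie, Wu and Ward (2020) showed that stochastic AdaGrad-Norm converges linearly when its initial stepsize is below $1/L$. For larger initial stepsizes, their guarantee is $O(1/\epsilon)$ iterations for the best iterate. We prove that the last iterate converges linearly, almost surely, from every initial stepsize. This holds for all finite sums of quadratics. It also holds for finite sums with Hölder continuous Hessians near the minimizer, unless the Hessians have an explicit algebraic degeneracy that we call resonance. The proof uses products of random matrices to show that the stepsize does not settle at the edge of stability. With no assumption on the Hessians, we also bound explicitly the total number of iterates with error above $\epsilon$, and we show that the leading term of this bound is optimal.

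## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $F$ is $\mu$-strongly convex and the $f_i$ are convex, $L$-smooth and have a common minimizer $x^*$. Stochastic gradient descent (SGD) converges linearly on such problems if its stepsize is chosen with knowledge of $L$ (Needell et al., 2016). Galli et al. (2026) give high-probability bounds for stepsize rules under which the distance to $x^*$ never increases.

Adaptive methods (Duchi et al., 2011; McMahan and Streeter, 2010) aim to avoid this tuning. AdaGrad-Norm (Ward et al., 2018) uses the stepsize $\eta/b_t$, where $b_t^2$ accumulates squared gradient norms. The result closest to ours is Theorem 1 of Xie et al. (2020). For $b_0>\eta L$, it gives error $\epsilon$ after $O(\log(1/\epsilon))$ iterations. For $b_0\le\eta L$, it controls only the best iterate and adds $(\eta^2L^2-b_0^2)/(\alpha\gamma\epsilon)$ iterations. Here $\alpha,\gamma$ come from their Restricted Uniform Inequality of Gradients (RUIG):
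$$\mathbb P_i\big(\|\nabla f_i(x)\|^2\ge\alpha\|x-x^*\|^2\big)\ge\gamma\quad\text{whenever }\|x-x^*\|^2>\epsilon .$$
Their linear rate therefore still requires knowledge of $L$.

Jiang and Stich (2023) point out this gap and obtain linear rates for other algorithms, based on Polyak stepsizes or line search. For AdaGrad-Norm with arbitrary parameters, Wang et al. (2023) and Attia and Koren (2023) prove sublinear rates. Chakrabarti and Baranwal (2024) prove a linear rate for diagonal AdaGrad with a sufficiently small stepsize. Collins-Woodfin et al. (2024) describe the AdaGrad-Norm stepsize on least squares in a high-dimensional limit. For SGD with a fixed stepsize, Chemnitz and Engel (2024) show that the sign of a Lyapunov exponent decides the stability of a regular minimum, leaving aside exponent zero.

This paper proves linear convergence of the unmodified stochastic algorithm for all $\eta,b_0>0$. The difficulty is that the limiting stepsize depends on the whole sample sequence and need not be below $2/L$. The adaptation could steer it to a value where the Lyapunov exponent is zero, and we must rule this out.

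**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $u_+=\max\{u,0\}$, and $\mathbb N=\{0,1,\dots\}$. We write $\mathcal F_t$ for the $\sigma$-field generated by the first $t$ samples, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $\Delta_0=\|x_0-x^*\|^2$.

### 1.1 Main Contributions

1. Theorem 1 replaces $O(1/\epsilon)$ for the best iterate by $O(\log(1/\epsilon))$ for the last iterate, from any initial stepsize. Its constants depend on the problem and are not explicit.
2. Theorem 2 needs only the assumptions of Xie et al., with RUIG removed. It bounds explicitly the number of inaccurate iterates over the entire run.
3. Theorem 3 shows that the $1/\epsilon$ term of Theorem 2 is optimal. In particular, the constants of Theorem 1 cannot be expressed through the usual parameters alone.

| Result | Initial stepsize | Additional assumption | Guarantee for error $\le\epsilon$ |
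|---|---|---|---|
| Xie et al. | below $1/L$ | none | last iterate, $O(\log\frac1\epsilon)$ steps |
| Xie et al. | arbitrary | RUIG | best iterate, $O(\frac{\eta^2L^2}{\alpha\gamma\epsilon}+\log\frac1\epsilon)$ steps |
| **Theorem 2** | arbitrary | none | all but $O(\frac{\eta^2L}{\mu\epsilon}+\log\frac1\epsilon)$ iterates |
| **Theorem 1** | arbitrary | quadratic, or (A4) without resonance | last iterate, $O(\log\frac1\epsilon)$ steps |

## 2 Problem Setup

**Algorithm (AdaGrad-Norm).** Fix $x_0\in\mathbb R^d$ and $\eta,b_0>0$. Draw $\xi_0,\xi_1,\dots$ independently and uniformly from $\{1,\dots,n\}$. With $s_t=\eta/b_t$, set
$$g_t=\nabla f_{\xi_t}(x_t),\qquad b_{t+1}^2=b_t^2+\|g_t\|^2,\qquad x_{t+1}=x_t-s_{t+1}g_t .$$
The stepsizes $s_t$ decrease to a random limit $s_\infty$.

**Assumptions.**

- **(A1) Strong convexity.** $F$ is $\mu$-strongly convex, with minimizer $x^*$.
- **(A2) Smoothness.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.
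- **(A3) Interpolation.** $\nabla f_i(x^*)=0$ for all $i$.
- **(A4) Expansion at the minimizer.** For some $\nu\in(0,1]$ and symmetric matrices $H_i$,
$$\nabla f_i(x)=H_i(x-x^*)+O(\|x-x^*\|^{1+\nu})\quad\text{as }x\to x^*.$$

Xie et al. assume (A1)–(A3) and RUIG. Assumption (A4) holds if the Hessians are Hölder continuous near $x^*$, for example if $f_i\in C^3$. Together, the assumptions give $0\preceq H_i\preceq LI$ and $\frac1n\sum_iH_i\succeq\mu I$. We take $n$ finite, although Theorem 2 and its proof allow any distribution of the index.

## 3 Resonant Stepsizes

Call a subspace *invariant* if every $H_i$ maps it into itself.

**Definition.** A stepsize $s>0$ is *resonant* if there is a nonzero invariant subspace on which all eigenvalues of all the $H_i$ lie in $\{0,2/s\}$.

On such a subspace, every linearized step $I-sH_i$ is an isometry, so sampling causes no fluctuation in the size of the error. A resonant $s$ equals $2/h$ for an eigenvalue $h$ of some $H_i$. Hence there are only finitely many resonant stepsizes.

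**Example 1. Linear models.** Let $f_i(x)=\ell_i(\langle a_i,x\rangle)$ satisfy (A1)–(A4), and suppose that each $H_i$ has a nonzero eigenvalue $h_i$. Suppose also that the $a_i$ cannot be split into two nonempty, mutually orthogonal groups. An invariant subspace contains every $a_i$ that is not orthogonal to it, so it is $\{0\}$ or $\mathbb R^d$. Thus no stepsize is resonant unless $h_1=\dots=h_n$.

**Example 2. Strongly convex components.** If two of the $H_i$ are positive definite and have no common eigenvalue, no stepsize is resonant.

## 4 Linear Convergence Rates

**Theorem 1 (Linear convergence from any initial stepsize).** *Assume (A1)–(A4), and let $x_0\in\mathbb R^d$ and $\eta,b_0>0$ be arbitrary. Almost surely, $s_\infty$ is resonant or*
$$\limsup_{t\to\infty}\frac1t\log\|x_t-x^*\|<0. \tag{1}$$
*Moreover, (1) holds almost surely in each of the following cases.*

***Case 1:*** *No stepsize is resonant.*

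***Case 2:*** *All the $f_i$ are quadratic, with or without resonance.*

*In both cases, for every $\delta\in(0,1)$ there are $C,c>0$ such that, with probability at least $1-\delta$,*
$$\|x_t-x^*\|^2\le Ce^{-ct}\quad\text{for all }t\ge0 .$$

The constants $C,c$ may depend on the problem, the initialization and $\delta$. On the stated event, for all $\epsilon$ at once, every iterate after time $c^{-1}\log(C/\epsilon)$ has error at most $\epsilon$.

**Remark 1.** Case 2 covers every consistent least-squares problem, including over-parameterized ones. Take $x^*$ to be the solution nearest to $x_0$, and restrict to $x^*+\operatorname{range}(\sum_iH_i)$. This space contains the iterates, and (A1) holds on it.

For the explicit bound, let $N_\epsilon=\#\{t\ge0:\|x_t-x^*\|^2>\epsilon\}$, and set
$$\Delta=\Delta_0+2\eta^2\Big(\log\frac{\eta L}{b_0}\Big)_+,\qquad b_{\max}=b_0+\frac{L\Delta}{\eta},$$
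$$Q_\epsilon=\frac{(\eta L-b_0)_+^2}{L\epsilon}+\frac{b_{\max}}{\eta}\log\Big(1+\frac\Delta\epsilon\Big).$$

**Theorem 2 (Explicit bound without RUIG).** *Assume (A1)–(A3), and let $\epsilon>0$ and $\delta\in(0,1)$. Then $\mathbb EN_\epsilon\le4Q_\epsilon/\mu$, and with probability at least $1-\delta$,*
$$N_\epsilon\le\frac4\mu\Big(Q_\epsilon+L\log\frac1\delta\Big).$$

**Remark 2.** The first iterate with error at most $\epsilon$ has index at most $N_\epsilon$. The proof uses $\mu$ only through the inequality $\langle\nabla F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for $\|x-x^*\|^2>\epsilon$. By co-coercivity, RUIG gives this inequality with $\alpha\gamma/L$ in place of $\mu$. Using the larger of the two constants, our $1/\epsilon$ term is at most four times that of Xie et al.

**Theorem 3 (Lower bound).** *Let $n\ge2$, $\mu=L/n$, $b_0=\eta L/4$ and $0<\epsilon\le\eta^2/128$. There is a one-dimensional problem satisfying (A1)–(A4), with $\Delta_0=2\epsilon$ and no resonant stepsize, such that with probability at least $1/2$,*
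$$|x_t-x^*|^2>\epsilon\quad\text{for all }t\le\frac{\eta^2L}{1024\,\mu\epsilon}.$$

This problem depends on $\epsilon$, so it does not conflict with Theorem 1. A variant in Appendix B shows that the resonant alternative in Theorem 1 cannot be deleted.

## 5 Two-Stage Framework

Xie et al. divide the run at the time when $b_t$ exceeds $\eta L$. That time may never come, so we divide the analysis into a global stage and a local stage. From now on $x^*=0$. All proofs are in the appendices.

### 5.1 Global Bounds in Stage I

**Lemma 1 (Pathwise bounds).** *Assume (A1)–(A3). For every index sequence, $\|x_t\|^2\le\Delta$ and $b_t\le b_{\max}$ for all $t$, and*
$$\sum_{t\ge0}\frac{\langle g_t,x_t\rangle}{\|x_t\|^2+\epsilon}\le Q_\epsilon .$$

The first two bounds are versions of Lemmas 3 and 4 of Xie et al. The third yields Theorem 2. Consequently $s_\infty>0$, and $x_t\to0$ almost surely.

### 5.2 The Limiting Stepsize in Stage II

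Assume (A1)–(A4). Since the $H_i$ are symmetric, we can fix an orthogonal decomposition of $\mathbb R^d$ into minimal nonzero invariant subspaces, which we call *blocks*. Put
$$A_i(s)=I-sH_i,\qquad S_{t,m}=A_{\xi_{t+m-1}}(s)\cdots A_{\xi_t}(s),\qquad S_m=S_{0,m}.$$
The Lyapunov exponent of a block $E$ is, by subadditivity,
$$\lambda_E(s)=\lim_m\frac1m\mathbb E\log\|S_m|_E\|=\inf_m\frac1m\mathbb E\log\|S_m|_E\|\in[-\infty,\infty).$$
Let $U(s)$ be the sum of the blocks with $\lambda_E(s)\ge0$.

**Lemma 2 (Small moments).** *Let $s$ be nonresonant. For every sufficiently small $p\in(0,1]$ there is $m\ge1$ such that*
$$\mathbb E\|S_my\|^p\ge3\|y\|^p\quad(y\in U(s)),\qquad \mathbb E\big\|S_m|_{U(s)^\perp}\big\|^p\le\tfrac14. \tag{2}$$

Moment estimates of this kind are used by Baxendale and Stroock (1988) and Chemnitz and Engel (2024). Here we need strict growth even when the exponent is zero or the matrices are singular.

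For a sum $U$ of blocks, let $P$ be the orthogonal projection onto $U$, and put
$$y_t=\|Px_t\|,\qquad z_t=\|(I-P)x_t\|.$$
Let $\Sigma_U$ be the set of nonresonant $s\in(0,s_0]$ with $U(s)=U$. It is a Borel set, because each $\lambda_E$ is upper semicontinuous. Define the event
$$B_U=\big\{s_\infty\in\Sigma_U,\ \ x_t\ne0\text{ for all }t,\ \ \liminf\nolimits_t z_t/\|x_t\|=0\big\}.$$
It is empty when $U=\{0\}$.

**Lemma 3 (Summability and reduction).**

*(a) Almost surely, if $s_\infty$ is nonresonant, then $\sum_t\|x_t\|^q<\infty$ for every $q>0$.*

*(b) Almost surely, if $s_\infty$ is nonresonant and no $B_U$ occurs, then (1) holds.*

It remains to show that each $B_U$ is null. We first exclude any prescribed value of the limit.

**Lemma 4 (No atoms).** *For every $s\in\Sigma_U$, we have $\mathbb P(B_U\cap\{s_\infty=s\})=0$.*

This allows us to discard finitely many stepsizes. For all others, $\log\|y\|$ has a bounded correction with nonnegative drift.

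**Lemma 5 (Logarithmic potential).** *There is a finite set $\mathcal X$ with the following property. If $s\notin\mathcal X$, the $A_i(s)$ are invertible. If also $U(s)\ne\{0\}$, there are an integer $K\ge2$ and a function $V$ on $U(s)\setminus\{0\}$ such that*

- *(V1) $\log\|y\|-K\le V(y)\le\log\|y\|$;*
- *(V2) $\frac1n\sum_iV(A_i(s)y)\ge V(y)$;*
- *(V3) $V(y')\ge V(y)-K(\|y'-y\|/\|y\|)^{1/K}$ whenever $\|y'-y\|\le\|y\|/K$.*

**Lemma 6 (The remaining stepsizes).** *We have $\mathbb P(B_U\cap\{s_\infty\notin\mathcal X\})=0$.*

The idea behind Lemma 6 is that a fluctuating process with almost nonnegative drift cannot tend to $-\infty$, as in Lamperti (1960). We implement it with the process $\exp(p_tV(Px_t))$, whose small exponent $p_t$ increases to absorb the movement of the stepsize.

## 6 Discussions

For quadratics and for nonresonant finite sums, the linear rate of AdaGrad-Norm requires no knowledge of $L$. In the nonresonant setting of Example 1 there is a single block, and Lemmas 4 and 6 say more. Unless the algorithm reaches $x^*$ in finitely many steps, its limiting stepsize almost surely has a strictly negative Lyapunov exponent.

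Two questions remain. One is to estimate the constants of Theorem 1 from finer properties of the $f_i$. The other is to treat infinitely many components, where $\mathcal X$ need not be finite.

# Supplementary Material

The logical order is Lemma 1, Theorem 2, Lemmas 2–6, and Theorem 1.

## A Proof of Theorem 1

There are finitely many sums $U$ of blocks, and $\mathcal X$ is finite. By Lemmas 4 and 6, every $B_U$ is null. Lemma 3(b) then gives the first assertion and Case 1.

In Case 2 we have $\nabla f_i(x)=H_ix$, and we may assume $x_0\ne0$. The iterates stay in the smallest invariant subspace $X$ containing $x_0$. Apply the first assertion to the problem restricted to $X$.

Suppose that $s_\infty$ is resonant for this problem, with subspace $E\subseteq X$ and orthogonal projection $P_E$. Then $P_Ex_0\ne0$, since otherwise $X\subseteq E^\perp$. On $E$, each eigenvalue of $I-s_{t+1}H_{\xi_t}$ is either $1$ or $1-2s_{t+1}/s_\infty\le-1$. So $\|P_Ex_t\|$ is nondecreasing. This has probability zero because $x_t\to0$ almost surely.

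Finally, the events $\{\|x_t\|^2\le ke^{-t/k}\text{ for all }t\}$ increase with $k$ to the event (1). Choosing $k$ large gives the last assertion. ∎

## B Proof of Theorems 2 and 3

### B.1 Proof of Theorem 2

Let $X_t=\langle g_t,x_t\rangle/\big(L(\|x_t\|^2+\epsilon)\big)$, which lies in $[0,1]$. By (A1), $\mathbb E_tX_t\ge\mu/(2L)$ when $\|x_t\|^2>\epsilon$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E_t\exp\Big(\frac{\mu}{4L}\mathbf 1\{\|x_t\|^2>\epsilon\}-X_t\Big)\le1 .$$
The product of these exponentials over $t<T$ therefore has mean at most $1$. Lemma 1 gives $\sum_tX_t\le Q_\epsilon/L$. By monotone convergence,
$$\mathbb E\exp\big(\mu N_\epsilon/(4L)\big)\le\exp(Q_\epsilon/L).$$
Jensen's and Markov's inequalities give the two claims. ∎

### B.2 Proof of Theorem 3

Let $r=\sqrt{2\epsilon}$, $M=\lfloor\eta^2/(64r^2)\rfloor\ge1$, and $r_k=r(1+k/M)$. Starting from $\bar b_0=b_0$, define for $0\le k<M$
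$$\theta_k=\frac{r_k+r_{k+1}}\eta,\qquad \bar b_{k+1}=\frac{\bar b_k}{\sqrt{1-\theta_k^2}},\qquad v_k=\theta_k\bar b_{k+1}.$$
These choices give
$$\bar b_{k+1}^2=\bar b_k^2+v_k^2,\qquad r_k-\eta v_k/\bar b_{k+1}=-r_{k+1}.$$
We have $\theta_k\le4r/\eta$ and $\theta_k^2\le1/(4M)$. Hence $\bar b_M\le2b_0/\sqrt3$ and $\bar b_{k+1}-\bar b_k\le\bar b_M/(4M)$. The slopes
$$\frac{v_0}{r_0}=\Big(2+\frac1M\Big)\frac{\bar b_1}\eta,\qquad \frac{v_{k+1}-v_k}{r_{k+1}-r_k}=\frac{2\bar b_{k+1}}\eta+\frac Mr\theta_{k+1}(\bar b_{k+2}-\bar b_{k+1})$$
therefore lie in $(2b_0/\eta,\,3\bar b_M/\eta]\subset(L/2,L)$.

Let $f_1'$ be the odd, piecewise linear function through $(0,0)$ and the points $(r_k,v_k)$, continued with slope $L$. Obtain the odd function $f_2'$ from $f_1'$ by raising the slope slightly on $[0,r/2]$ and lowering it equally on $[r/2,r]$. Let $f_i=0$ for $i>2$. Then (A1)–(A4) hold with $\mu=L/n$. No stepsize is resonant, because $H_1$ and $H_2$ are distinct and positive.

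Start at $x_0=r$. After $k\le M$ draws from $\{1,2\}$, the iterate is $(-1)^kr_k$, whose square exceeds $\epsilon$. By Markov's inequality, with probability at least $1/2$ there are at most $M$ such draws in the first $\lfloor nM/4\rfloor$ steps. Finally, $nM/4\ge\eta^2L/(1024\mu\epsilon)$. ∎

**The resonant alternative.** Apply the same formulas with $n=1$, $\eta=b_0=1$ and $r_k=1/(k+k_0)$ for all $k\ge0$, where $k_0$ is large. Then $\bar b_k$ increases to a finite limit $\bar b$, with $\bar b-\bar b_k=O(r_k)$. The slope between $r_{k+1}$ and $r_k$ is $2\bar b+O(r_k)$. So (A1)–(A4) hold with $H_1=2\bar b$, but $s_\infty=2/H_1$ and $|x_t|=1/(t+k_0)$.

## C Proof of the Lemma in Stage I

Put $D_t=\|x_t\|^2$, $a_t=\langle g_t,x_t\rangle$ and $w_t=(s_{t+1}-1/L)_+\|g_t\|^2$. Co-coercivity gives $\|g_t\|^2\le La_t$, so
$$D_{t+1}=D_t-2s_{t+1}a_t+s_{t+1}^2\|g_t\|^2\le D_t-s_{t+1}a_t+s_{t+1}w_t. \tag{3}$$
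Since $\|g_t\|^2=b_{t+1}^2-b_t^2$, comparison with integrals gives
$$\sum_tw_t\le\int_{b_0}^\infty\Big(\frac\eta b-\frac1L\Big)_+2b\,db=\frac{(\eta L-b_0)_+^2}L,\qquad \sum_ts_{t+1}w_t\le2\eta^2\Big(\log\frac{\eta L}{b_0}\Big)_+ .$$
Summing (3) yields $D_T+\sum_{t<T}s_{t+1}a_t\le\Delta$. Also
$$s_{t+1}a_t\ge\frac{\eta\|g_t\|^2}{Lb_{t+1}}\ge\frac\eta L(b_{t+1}-b_t).$$
This proves the first two bounds.

Let $\phi_t=\log(1+D_t/\epsilon)$. Concavity of the logarithm and (3) give
$$\frac{a_t}{D_t+\epsilon}\le\frac{b_{t+1}}\eta(\phi_t-\phi_{t+1})+\frac{w_t}\epsilon .$$
Because $b_t$ is nondecreasing and $0\le\phi_t\le\log(1+\Delta/\epsilon)$, summation by parts bounds $\sum_{t<T}b_{t+1}(\phi_t-\phi_{t+1})$ by $b_{\max}\log(1+\Delta/\epsilon)$. This proves the third bound. ∎

## D Proof of the Lemmas in Stage II

### D.1 Preliminaries

We use three known results.

- **Lévy's zero–one law.** For an event $G$ determined by the samples, $\mathbb P(G\mid\mathcal F_t)\to\mathbf 1_G$ almost surely. So $G$ is null if, on $G$, we have $\mathbb P(G\mid\mathcal F_t)\le1/2$ infinitely often.
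- **Robbins and Siegmund (1971).** If $R_k,e_k\ge0$ are adapted and $\mathbb E_kR_{k+1}\le R_k+e_k$, then $R_k$ converges almost surely on $\{\sum_ke_k<\infty\}$.
- **Guivarc'h (1990); see also Benoist and Quint (2016b, Chapter 14).** Choose uniformly among finitely many invertible matrices on a Euclidean space. Suppose that their semigroup preserves no finite union of nonzero proper subspaces (*strong irreducibility*). Suppose also that scalar multiples of some of its elements converge to a rank-one matrix (*proximality*). Then there is a unique stationary probability $\mathfrak n$ on projective space, and for some $\theta>0$,
$$\sup_{\|w\|=1}\int|\langle w,\omega\rangle|^{-\theta}\,d\mathfrak n(\omega)<\infty,$$
where lines are represented by unit vectors $\omega$.

Below, $C$ and $c$ denote positive deterministic constants that do not depend on time. For every index sequence, Lemma 1 and the update rule give
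$$\|x_{t+1}\|\le C\|x_t\|,\qquad c\|g_t\|^2\le s_t-s_{t+1}=\frac{\eta\|g_t\|^2}{b_tb_{t+1}(b_t+b_{t+1})}\le C\|x_t\|^2. \tag{4}$$
Hence, for fixed $m$ and for $l\in t+m\mathbb N$ or $l=\infty$,
$$s_t-s_l\le C\sum_{k\in t+m\mathbb N,\ k<l}\|x_k\|^2. \tag{5}$$

Let $\Pi$ be the orthogonal projection onto an invariant subspace. For fixed $m$, uniformly in $s\in(0,s_0]$,
$$\|\Pi x_{t+m}-S_{t,m}\Pi x_t\|\le C\big(|s_t-s|\,\|\Pi x_t\|+\|x_t\|^{1+\nu}\big). \tag{6}$$
Indeed, for $m=1$ the difference equals
$$(s-s_{t+1})H_{\xi_t}\Pi x_t-s_{t+1}\Pi(g_t-H_{\xi_t}x_t).$$
The remainder bound in (A4) holds globally by (A2), so (6) follows from (4) and the boundedness of $x_t$. For general $m$, sum the one-step errors. For $k\le m$, use $|s_{t+k}-s_t|\le C\|x_t\|^2$ and, inductively, $\|\Pi x_{t+k}\|\le C(\|\Pi x_t\|+\|x_t\|^{1+\nu})$.

### D.2 Proof of Lemma 2

We first work on one block $E$, with all matrices restricted to it.

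If $\lambda_E(s)<0$, then $\mathbb E\log\|S_m\|<0$ for some $m$. As $S_m$ takes finitely many values, $\mathbb E\|S_m\|^p<1$ for all small $p$. By submultiplicativity and independence, $\mathbb E\|S_{km}\|^p\to0$ as $k\to\infty$.

Now let $\lambda_E(s)\ge0$. By Jensen's inequality, $\mathbb E\|S_m\|^q\ge1$ for all $m$ and all $q>0$.

*Step 1: every vector sees the norm of the product.* This is a standard consequence of irreducibility; compare Feng (2009). For a word $w$ in the indices, let $A_w$ be the corresponding product. If $x\in E\setminus\{0\}$, the vectors $A_wx$ with $|w|<d$ span $E$, by minimality of $E$. Compactness then gives, for all linear maps $M$ on $E$,
$$\max_{|w|<d}\|MA_wx\|\ge c\|M\|\,\|x\|. \tag{7}$$
Also
$$\sum_{|w|<d}\mathbb E\|S_mA_wx\|^q=\sum_{k<d}n^k\,\mathbb E\|S_{m+k}x\|^q\le C\,\mathbb E\|S_mx\|^q .$$
Thus, with $c_q>0$ independent of $m$,
$$\mathbb E\|S_mx\|^q\ge c_q\,\mathbb E\|S_m\|^q\,\|x\|^q\ge c_q\|x\|^q. \tag{8}$$

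*Step 2: some $\|A_i\|$ exceeds $1$.* Otherwise the matrices $\mathbb E[S_m^\top S_m]$ decrease to a limit $M$. It is positive definite by (8), and it satisfies $M=\frac1n\sum_iA_iMA_i$. Taking traces gives $\sum_i\operatorname{tr}\big(M(I-A_i^2)\big)=0$. Since $I-A_i^2\succeq0$, every $A_i^2$ equals $I$ on $E$. Then $s$ is resonant, a contradiction.

*Step 3: $\sup_m\mathbb E\|S_m\|^p=\infty$ for every $p>0$.* Suppose not, and define
$$\Psi(x)=\limsup_m\mathbb E\|S_mx\|^{p/2}.$$
Then $c\|x\|^{p/2}\le\Psi(x)\le C\|x\|^{p/2}$ and $\frac1n\sum_i\Psi(A_ix)\ge\Psi(x)$. For $x\ne0$, the process $\Psi(S_mx)$ is therefore an $L^2$-bounded submartingale. It converges almost surely and in $L^1$, so its finite limit is positive with positive probability.

Take $i$ from Step 2. By symmetry, $\|A_i^k\|=\|A_i\|^k\to\infty$. Applying (7) with $M=A_i^k$ for a large fixed $k$ shows that, from every nonzero vector, some word of bounded length at least doubles $\Psi$. By the conditional Borel–Cantelli lemma, such doublings almost surely occur infinitely often unless $S_mx$ becomes zero. This contradicts convergence to a positive finite limit.

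By Step 3 and (8), some $m$ satisfies $\mathbb E\|S_mx\|^p\ge2\|x\|^p$ on $E$. Iterating gives $\mathbb E\|S_{km}x\|^p\ge2^k\|x\|^p$.

Every $y\in U(s)$ has a block component of norm at least $\|y\|/\sqrt d$. A sufficiently large common multiple of the values of $m$ for the different blocks therefore satisfies (2). ∎

### D.3 Proof of Lemma 3

Fix $s\in\Sigma_U$ and take $p,m$ from Lemma 2. By (2), (6) and the subadditivity of $u\mapsto u^p$, there is an open interval $J\ni s$ such that, whenever $s_t\in J$,
$$\mathbb E_ty_{t+m}^p\ge2y_t^p-C\|x_t\|^{(1+\nu)p},\qquad \mathbb E_tz_{t+m}^p\le\tfrac12z_t^p+C\|x_t\|^{(1+\nu)p}. \tag{9}$$
Let $W_t=y_t^p-z_t^p$. Since $\|x_t\|^p\le y_t^p+z_t^p$, there is $\rho_0>0$ such that
$$\mathbb E_tW_{t+m}\ge W_t+\tfrac14\|x_t\|^p\quad\text{whenever }s_t\in J\text{ and }\|x_t\|\le\rho_0. \tag{10}$$

**(a)** The stepsizes are monotone, so the times with $s_t\in J$ form an interval. Thus $\sum_{t<T}\mathbf 1\{s_t\in J\}(W_{t+m}-W_t)$ telescopes, and it is bounded because $W_t$ is bounded. By (10) and Theorem 2,
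$$\mathbb E\sum_t\mathbf 1\{s_t\in J\}\|x_t\|^p\le C\big(1+\mathbb EN_{\rho_0^2}\big)<\infty .$$
Given $q>0$, we may choose $p\le q$. Then $\sum_t\|x_t\|^q<\infty$ almost surely on $\{s_\infty\in J\}$. Countably many such intervals cover the nonresonant stepsizes in $(0,s_0]$, and it suffices to consider rational $q$.

**(b)** Fix $t_0$. Stop the process $(4/3)^kz_{t_0+km}^p$ as soon as $s_t\notin J$ or the error term in (9) exceeds $z_t^p/4$. The stopped process is a nonnegative supermartingale, so it is almost surely bounded.

Suppose that $s_\infty\in J$, that $x_t$ is never zero, and that $\liminf z_t/\|x_t\|>0$. Since $x_t\to0$, there is a $t_0$ for which the process is never stopped. Then $z_{t_0+km}$ decays geometrically, and by (4) so does $\|x_t\|$. If some $x_t$ is zero, so are all later iterates, and (1) is trivial. To finish, cover each $\Sigma_U$ by countably many intervals $J$ associated with its own points. ∎

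### D.4 Proof of Lemma 4

Let $B=B_U\cap\{s_\infty=s\}$ and $u_t=s_t-s$. Keep $p,m,J,\rho_0,W_t$ from D.3.

*Step 1.* We show that there is a constant $C_1$ such that, almost surely on $B$,
$$0<\|x_t\|^2\le C_1u_t\ \text{ for all large }t,\qquad y_t^2/u_t\to0. \tag{11}$$

For each $x$, some index satisfies $\|\nabla f_i(x)\|\ge\|\nabla F(x)\|\ge\mu\|x\|$. By (4), drawing this index lowers the stepsize by at least $\|x\|^2/C_1$.

Fix $k\in\mathbb N$. Almost surely on $B$, Lévy's law gives $\mathbb P(B\mid\mathcal F_t)>1-n^{-km-1}$ for all large $t$. At such a time, no choice of the next $km+1$ indices can take the stepsize below $s$. Hence *every* choice of the next $km$ indices gives
$$\|x_{t+km}\|^2\le C_1u_t .$$
The case $k=0$ is the first part of (11). By iterating (2), some choice has $\|S_{t,km}Px_t\|\ge3^{k/p}y_t$. For that choice, (6) gives
$$3^{k/p}y_t\le\sqrt{C_1u_t}+o(\|x_t\|)=(1+o(1))\sqrt{C_1u_t}.$$
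As $k$ is arbitrary, the second part follows.

*Step 2.* Fix $\kappa\in(0,1)$. Call a time $l$ *good* if
$$s_l\in J,\qquad\|x_l\|\le\min\{\rho_0,\kappa^{1/\nu}\},\qquad0<\|x_l\|^2\le C_1u_l,\qquad y_l^2\le\kappa^2u_l .$$
By (11), it suffices to show that $G=B\cap\{\text{all }l\ge t_0\text{ are good}\}$ is null for each $t_0$.

Condition on $\mathcal F_t$, where $t\ge t_0$ is good and $z_t\le y_t$. Then $W_t\ge0$. Let $l$ range over $t+m\mathbb N$, and let $\tau$ be the first such $l$ that is not good. For $l<\tau$, (6) gives
$$y_{l+m}\le C\big(y_l+\|x_l\|^{1+\nu}\big)\le C\kappa\sqrt{u_t},$$
with $C$ independent of $\kappa$. Hence $W_{l\wedge\tau}\le C\kappa^pu_t^{p/2}$. Summing (10) up to $\tau$ yields
$$\mathbb E_t\sum_{l<\tau}\|x_l\|^p\le C\kappa^pu_t^{p/2}.$$

On $G$ we have $\tau=\infty$, and (5) gives $u_t^{p/2}\le C\sum_l\|x_l\|^p$. By Markov's inequality, $\mathbb P(G\mid\mathcal F_t)\le C\kappa^p\le1/2$ for small $\kappa$. On $G$ there are infinitely many such times $t$, because $\liminf z_t/\|x_t\|=0$. So $G$ is null by Lévy's law. ∎

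### D.5 Proof of Lemma 5

Integrating a logarithm against a stationary measure is an idea of Benoist and Quint (2016a). The passage to exterior powers is also standard in that theory.

Let $\mathcal X$ be the set of $s$ for which two eigenvalues, possibly the same, of some exterior power $\wedge^rA_i(s)$ sum to zero. Each such sum is a polynomial in $s$ that equals $2$ at $s=0$. So $\mathcal X$ is finite, and the $A_i(s)$ are invertible for $s\notin\mathcal X$. Fix such an $s$ and a block $E\subseteq U(s)$.

*Step 1: a stationary measure on projections.* Let $\Gamma$ be the semigroup generated by $I$ and the $A_i$ on $E$. Let $\mathcal C$ be the closure of the set of positive multiples of elements of $\Gamma$. It is closed under products and transposes. Let $r$ be the least rank of a nonzero element of $\mathcal C$.

If $M\in\mathcal C$ is positive semidefinite of rank $r$, then $(M/\|M\|)^k$ converges to the projection onto its top eigenspace. This limit lies in $\mathcal C$, so it has rank $r$. Hence $M/\|M\|$ is itself an orthogonal projection. In particular, applying this to $T^\top T$ for any $T\in\mathcal C$ of rank $r$ gives an orthogonal projection $\pi_0\in\mathcal C$ of rank $r$.

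For such a projection $\pi$ and $g\in\Gamma$, let $g\cdot\pi$ be the orthogonal projection onto $g(\operatorname{range}\pi)$. The previous paragraph gives $g\pi g^\top=\|g\pi\|^2(g\cdot\pi)$. Since $A_i$ is symmetric,
$$\|\pi A_ix\|=\|A_i\pi\|\;\|(A_i\cdot\pi)x\|. \tag{12}$$
The closure $\mathcal G$ of $\Gamma\cdot\pi_0$ is compact, and $\Gamma$ acts continuously on it. So it carries a stationary probability $\mathfrak m$.

*Step 2: the exterior power.* Let $\omega_\pi\in\wedge^rE$ be a unit $r$-vector representing the range of $\pi$, and let $\Omega=\operatorname{span}\{\omega_\pi:\pi\in\mathcal G\}$. This is the smallest $\Gamma$-invariant subspace containing $\omega_{\pi_0}$. The action on $\Omega$ is proximal, because $\wedge^r\pi_0$ is the rank-one projection onto $\omega_{\pi_0}$.

If $\Omega'\subseteq\Omega$ is $\Gamma$-invariant, so is its orthogonal complement in $\Omega$. Both are preserved by $\wedge^r\pi_0$. One of them is not orthogonal to $\omega_{\pi_0}$, so it contains that vector and equals $\Omega$. The action is therefore irreducible.

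Suppose that a finite union of nonzero proper subspaces is preserved. Each $\wedge^rA_i$ permutes its members of maximal dimension, so a power of $\wedge^rA_i$ preserves each of them. The symmetric matrix $\wedge^rA_i$ has no opposite eigenvalues, so it is a polynomial in that power. Hence it preserves each of these members too, contradicting irreducibility. The action is therefore strongly irreducible.

*Step 3: negative moments.* The ranges of the $\pi\in\mathcal G$ span a nonzero invariant subspace, which must be $E$. By compactness, for each unit $x\in E$ some $\pi_1\in\mathcal G$ has $\|\pi_1x\|\ge c$. Choose orthonormal $w_2,\dots,w_r$ in the range of $\pi_1$ and orthogonal to $\pi_1x$, and put $w=x\wedge w_2\wedge\dots\wedge w_r$. For every $\pi\in\mathcal G$,
$$|\langle w,\omega_\pi\rangle|=\|\pi x\wedge\pi w_2\wedge\dots\wedge\pi w_r\|\le\|\pi x\|,$$
with equality at $\pi_1$. In particular, the projection of $w$ onto $\Omega$ has norm at least $c$. The image of $\mathfrak m$ under $\pi\mapsto\mathbb R\omega_\pi$ is stationary. Guivarc'h's theorem thus gives $\theta\in(0,1]$ with
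$$\sup_{x\in E,\ \|x\|=1}\int\|\pi x\|^{-\theta}\,d\mathfrak m(\pi)<\infty. \tag{13}$$

*Step 4: the potential.* Define $V_E(x)=\int\log\|\pi x\|\,d\mathfrak m(\pi)$. By (13), Jensen's inequality and the bound $\log(1+u)\le u^\theta/\theta$,
$$\log\|x\|-C\le V_E(x)\le\log\|x\|,\qquad V_E(x)-V_E(x')\le C\Big(\frac{\|x-x'\|}{\|x'\|}\Big)^\theta. \tag{14}$$
By (12) and stationarity, $\frac1n\sum_iV_E(A_ix)=V_E(x)+\lambda'$ for a constant $\lambda'$. So $V_E(S_mx)-m\lambda'$ is a martingale with bounded increments. It follows that $m^{-1}\log\|S_mx\|\to\lambda'$ almost surely for each $x\ne0$. Applying this to a basis and using bounded convergence gives $\lambda'=\lambda_E(s)\ge0$.

Finally, set $V(y)=\max_EV_E(P_Ey)$ over the blocks of $U(s)$, with $V_E(0)=-\infty$. Property (V1) follows from (14). A maximizing block has $\|P_Ey\|\ge c\|y\|$, and using that block gives (V2) and (V3) for large $K$. ∎

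### D.6 Proof of Lemma 6

Assume $U\ne\{0\}$. For integers $K\ge2$ and $m\ge1$, let $Z=Z_{K,m}$ be the set of $s\in\Sigma_U\setminus\mathcal X$ such that:

- $\|A_i(s)^{-1}\|\le K$ for all $i$, and some function $V^s$ satisfies (V1)–(V3) with this $K$;
- for each $y\in U$, some word $w$ of length $m$ has $\|A_wy\|\ge e^{K+1}\|y\|$;
- $\mathbb E\log\|S_m|_{U^\perp}\|\le-1$, if $U^\perp\ne\{0\}$.

By Lemma 5 and iteration of (2), these countably many sets cover $\Sigma_U\setminus\mathcal X$. So it suffices to fix a nonempty $Z$ and show that $B=B_U\cap\{s_\infty\in\overline Z\}$ is null. Put $\theta=1/K$. All constants below are uniform over $s\in Z$.

For $s\in Z$, write
$$V_t=V^s(Px_t),\qquad\zeta_t=V^s(S_{t,m}Px_t)-V_t,\qquad\varepsilon_t=|s_t-s|+\|x_t\|^\nu .$$
Suppose that $y_t>0$, $z_t\le y_t$ and $\varepsilon_t\le\varepsilon_*$, where $\varepsilon_*$ is a small constant. The error in (6) with $\Pi=P$ is at most $C\varepsilon_ty_t$, while $\|S_{t,m}Px_t\|\ge K^{-m}y_t$. Hence $y_{t+m}>0$, and the definition of $Z$ gives
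$$V_{t+m}\ge V_t+\zeta_t-C\varepsilon_t^\theta,\qquad|\zeta_t|\le C,\qquad\mathbb E_t\zeta_t\ge0,\qquad\mathbb E_t\zeta_t^2\ge n^{-m}. \tag{15}$$
The last inequality holds because some word gives $\zeta_t\ge1$.

*Step 1: the component in $U$ eventually dominates.* We claim that, almost surely on $B$, there is $t_0$ such that $y_t>0$ and $z_t\le y_t$ for all $t\in t_0+m\mathbb N$. This is trivial if $U^\perp=\{0\}$.

Otherwise, fix $s\in Z$ and let $R_t=\min\{1,z_te^{-V_t}\}^q$, with $R_t=1$ if $y_t=0$. Suppose that $R_t<1$ and $\varepsilon_t\le\varepsilon_*$. Then $z_t<y_t$ by (V1). Using (6), (15) and $\|S_{t,m}|_{U^\perp}\|\ge K^{-m}$, we get
$$z_{t+m}e^{-V_{t+m}}\le e^{\chi}z_te^{-V_t}+C\|x_t\|^\nu,\qquad\chi=\log\|S_{t,m}|_{U^\perp}\|-\zeta_t+C\varepsilon_t^\theta .$$
Here $|\chi|\le C$, and $\mathbb E_t\chi\le-1/2$ if $\varepsilon_*$ is small. So $\mathbb E_te^{q\chi}\le1$ for a small fixed $q\in(0,1]$. Since $R_{t+m}\le1$ always, in every case
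$$\mathbb E_tR_{t+m}\le R_t+C\|x_t\|^{\nu q}+\mathbf 1\{\varepsilon_t>\varepsilon_*\}.$$

By Lemma 3(a), the extra terms are almost surely summable on $B\cap\{|s_\infty-s|<\varepsilon_*\}$. There, the Robbins–Siegmund theorem shows that $R_t$ converges along each residue class modulo $m$. On $B$ we have $\liminf R_t=0$, so one of these limits is zero. Finitely many intervals $(s-\varepsilon_*,s+\varepsilon_*)$ with $s\in Z$ cover $\overline Z$, which proves the claim.

*Step 2: a convenient starting time.* Let $\beta=\nu\theta/2$, and let $\rho\in(0,1)$ be a small constant. For $\mathbb T=t_0+m\mathbb N$, define
$$G=\Big\{s_\infty\in\overline Z;\ \ y_l>0\text{ and }z_l\le y_l\text{ for all }l\in\mathbb T;\ \ \sum_{l\in\mathbb T}\|x_l\|^\beta\le\rho\Big\}.$$
By Step 1 and Lemma 3(a), it suffices to show that $G$ is null for each $t_0$.

On $G$, infinitely many $t\in\mathbb T$ satisfy $\|x_t\|=\max_{l\in\mathbb T,\,l\ge t}\|x_l\|$. For these $t$, (5) gives $s_t-s_\infty\le C\rho\|x_t\|$. If $\rho$ is small, it follows that
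$$\operatorname{dist}(s_t,Z)<\|x_t\|. \tag{16}$$
Condition (16) is $\mathcal F_t$-measurable. By Lévy's law, it remains to prove that $\mathbb P(G\mid\mathcal F_t)\le1/2$ whenever $t\in\mathbb T$ satisfies (16).

*Step 3: an approximate submartingale.* Condition on $\mathcal F_t$, and choose $s\in Z$ with $|s_t-s|<\|x_t\|$. Let $k,l$ range over $t+m\mathbb N$. Let $\tau$ be the first $l$ such that
$$y_l=0,\quad\text{or}\quad z_l>y_l,\quad\text{or}\quad\sum_{k\le l}\|x_k\|^\beta>\rho .$$
On $G$ we have $\tau=\infty$, so we may assume $\tau>t$.

Put $\sigma_l=\sum_{k\le l}\|x_k\|^{2\beta}$. For $l<\tau$ we have $\sigma_l\le\rho^2$. Also (5) gives $\varepsilon_l\le C\sum_{k\le l}\|x_k\|^\nu$, and hence $\varepsilon_l^\theta\le C\sigma_l$. For small $\rho$, (15) therefore applies, $V_l$ and $V_{l+m}$ are nonpositive, and
$$V_{l+m}\ge V_l+\zeta_l-C_2\sigma_l$$
with $C_2$ independent of $\rho$. Define
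$$p_l=8n^mC_2\sigma_l,\qquad Y_l=\exp(p_lV_l).$$

For small $\rho$ and $l<\tau$, we have $p_l\le1$ and $p_l|\zeta_l|\le1$. Now use $e^u\ge1+u+u^2/4$ on $[-1,1]$ and $1+v\ge e^{v/2}$ on $[0,1]$. With (15), they give
$$\mathbb E_l\exp(p_lV_{l+m})\ge Y_l\exp\Big(\frac{p_l^2}{8n^m}-C_2p_l\sigma_l\Big)=Y_l .$$
Since $V_{l+m}\le0$, replacing $p_l$ by $p_{l+m}$ lowers $\exp(p_lV_{l+m})$ by at most
$$(p_{l+m}-p_l)|V_{l+m}|\le C\|x_l\|^{2\beta}\big(1+\big|\log\|x_l\|\big|\big)\le C\|x_l\|^\beta .$$
Thus $\mathbb E_lY_{l+m}\ge Y_l-C\|x_l\|^\beta$ for $l<\tau$. In the same way, $Y_t\ge1-p_t|V_t|\ge1-C\rho$. Summing up to $\tau$ gives
$$\mathbb E_tY_{l\wedge\tau}\ge1-C\rho\quad\text{for all }l,$$
with $C$ independent of $\rho$.

Finally, $0\le Y_{l\wedge\tau}\le1$. On $G$ we have $\tau=\infty$ and $Y_l\le\|x_l\|^{p_t}\to0$. Letting $l\to\infty$ yields $\mathbb P(G\mid\mathcal F_t)\le C\rho$, which is at most $1/2$ for small $\rho$. ∎
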